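# Exact Estimation of Attitude and Gyro Bias When Vector Measurements Are False Uniformly Less Than Half of the Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a smooth, time-invariant, 17-dimensional observer that recovers the attitude and the constant gyro bias of a rigid body although its vector measurements are arbitrarily false at unknown times. The angular velocity is assumed bounded, the sensors are otherwise exact, and the false measurements occupy at most a fraction $\rho<1/2$ of every time window of some fixed length. The observer needs no knowledge of $\rho$, of the window length, or of bounds on the bias and the angular velocity. Its error tends to zero exponentially from every initial state. The constants are uniform over the corruption and over compact sets of biases and initial states, although the guaranteed rate is very small. No estimator of any kind can tolerate $\rho=1/2$. If the bias is known, ten states suffice, and the error decays exponentially in the excess of correct time over corrupted time.

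*Keywords:* Gyro bias, attitude observer, outliers, breakdown point, global convergence

## 1. INTRODUCTION

The attitude of a vehicle is usually found by combining a rate gyro with sensors of known directions. The errors of these direction sensors are not always small. A magnetometer passes a steel structure, an accelerometer feels a maneuver, or a camera mistakes one landmark for another. The estimator is not told when this happens.

To state the problem, let the attitude $R\in\mathrm{SO}(3)$ and the gyro reading $\Omega_{\rm m}$ satisfy
$$
\dot R=R\hat\Omega,\qquad \Omega_{\rm m}=\Omega+b,\qquad \dot b=0, \tag{1}
$$
where $\Omega$ is the body angular velocity and $b$ is the bias. The vector measurements are collected in a $3\times3$ matrix $A$. When they are correct, $A=FR$ for a known invertible matrix $F$. At other times $A$ is arbitrary. We ask how much of the time $A$ can be false if a continuous finite-dimensional observer is still to converge to $(R,b)$ exactly.

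The case of correct measurements is well understood. On $\mathrm{SO}(3)$ there are the almost global filter of Mahony et al. (2008) and the global hybrid observer of Berkane et al. (2017). Batista et al. (2012), Grip et al. (2015), and Martin and Sarras (2017) work in Euclidean space instead. Our starting point is the observer of Chang and Lee (2018) on $\mathbb R^{3\times3}\times\mathbb R^3$, later extended to matrix groups by Chang (2019). It is continuous and globally exponentially convergent, and it needs neither excitation nor prior bounds. However, no continuous time-invariant observer whose state is the estimate alone can remain exact under a positive fraction of corruption; see Remark 2.9.

Work on corrupted measurements falls mainly into three groups. Secure estimation as in Fawzi et al. (2014) relies on redundancy between sensors, of which a fixed minority is attacked. Here all the vector sensors may fail together. Batch methods, such as those of Rousseeuw (1984), Yang and Carlone (2019), and Kircher et al. (2022), store the data and optimize over them; the first of these attains breakdown point one half in linear regression. The stubborn observers of Alessandri and Zaccarian (2018) and Astolfi et al. (2021) are closest to ours in form. They attenuate outliers by saturating the innovation at an adaptive level. To our knowledge, no earlier observer for (1) is proved to converge exactly when a positive fraction of time is corrupted arbitrarily.

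We show that the critical fraction is one half. A single observer works for every smaller fraction, provided that the fraction is bounded uniformly over windows of some length and the motion is bounded. The corrupted times may form any measurable set, with no dwell time. The false data may be unbounded, may imitate another rigid body that is consistent with the gyro, and may be chosen with full knowledge of the observer.

The construction has two parts. First, we add one positive coordinate $h$ to the ambient space of Chang and Lee and regard $\mathbb R^{3\times3}\times(0,\infty)$ as hyperbolic space. The estimate moves at a fixed hyperbolic speed toward the current measurement, which is a boundary point. When the bias is known, one second of false data can then undo at most one second of correct data. The geometry is that of the conformal barycenter (Douady and Earle, 1986) and of Cauchy likelihood estimation (Auderset et al., 2005).

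Second, we prove that if this filter runs with a wrong bias, the corruption cannot make $h$ much smaller than the bias error, truncated at one. A small $h$ therefore certifies a trial bias, and we use this certificate to drive a shrinking search. Dense search is an idea from Mårtensson (1985), used for observers by Tyukin et al. (2013). The shrinking of the search region resembles the zooming of Brockett and Liberzon (2000).

## 2. MAIN RESULTS

Notation and three elementary lemmas are collected in the Appendix. The system (1) is considered under the following assumptions.

**Assumption 2.1.** The signal $\Omega_{\rm m}=\Omega+b$ is available. The bias $b$ is constant, and $\Omega$ is measurable with $\|\Omega(t)\|\le B$ for some number $B$.

**Assumption 2.2.** Measurable signals $A(t)\in\mathbb R^{3\times3}$ and $w(t)\in[0,1]$ are available. There are a known invertible matrix $F$ and an unknown measurable set $\mathcal T\subset[0,\infty)$ such that $A(t)=FR(t)$ for $t\notin\mathcal T$.

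The weight $w$ lets the user discount a measurement, and $w=0$ represents a missing one. The basic case is $w\equiv1$. Define
$$
\chi(t)=w(t)\ \text{ for } t\notin\mathcal T,\qquad \chi(t)=-w(t)\ \text{ for } t\in\mathcal T .
$$

**Assumption 2.3.** There are numbers $\gamma\in(0,1]$ and $\kappa\ge0$ such that
$$
\int_{t_0}^{t}\chi\ \ge\ \gamma(t-t_0)-\kappa\qquad\text{for all } t\ge t_0\ge0. \tag{2}
$$

For $w\equiv1$, this is equivalent to the existence of $T>0$ and $\rho<1/2$ such that $\mathcal T$ has measure at most $\rho T$ in every interval of length $T$. Given $T$ and $\rho$, one can take $\gamma=1-2\rho$ and $\kappa=2T$; conversely, any $T>\kappa/\gamma$ will do. A duration condition of this form was used for denial of service by De Persis and Tesi (2015).

Fix a gain $k_P>0$ and a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let
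$$
p(\theta)=\big(\cos\theta,\ \cos(2^{1/3}\theta),\ \cos(2^{2/3}\theta)\big).
$$
The observer state is
$$
(\bar R,\bar b,h,r,g,M,\theta)\in\mathcal Z=\mathbb R^{3\times3}\times\mathbb R^3\times(0,\infty)^3\times(1,\infty)\times\mathbb R ,
$$
and $\mathcal Z$ is diffeomorphic to $\mathbb R^{17}$. With the abbreviations
$$
\Delta=F^{-1}A-\bar R,\quad \beta=\bar b+rp(\theta),\quad \epsilon=M^{-5},\quad \alpha=M^{-20},\quad \lambda=\epsilon\,\psi(M^2h/r),
$$
the observer is
$$
\dot{\bar R}=\bar R(\hat\Omega_{\rm m}-\hat\beta)+k_Pw\,\frac{2h^2}{\|\Delta\|^2+h^2}\,\Delta, \tag{3a}
$$
$$
\dot h=k_Pw\,\frac{\|\Delta\|^2-h^2}{\|\Delta\|^2+h^2}\,h+\epsilon r, \tag{3b}
$$
$$
\dot{\bar b}=2\lambda(\beta-\bar b),\qquad \dot r=\alpha\,\psi(r/M)\,r-\lambda(r-\sigma), \tag{3c}
$$
$$
\dot\theta=\epsilon,\qquad \dot g=\lambda-2\alpha g,\qquad \dot M=\alpha\,\psi(g). \tag{3d}
$$
The design parameter $\sigma\ge0$ is zero unless measurement noise is considered.

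The pair $(\bar R,\bar b)$ is the estimate. The trial bias $\beta$ slowly scans a cube of half-width $r$ about $\bar b$. When $h$ is small compared with $r$, the rate $\lambda$ is positive, so the cube moves toward $\beta$ and shrinks. The state $g$ records how often this occurs. If it occurs too rarely, $M$ grows, which makes the test stricter and the scan slower.

**Theorem 2.4.** *Suppose that Assumptions 2.1–2.3 hold, and let $\sigma=0$. For every compact set $\mathcal X\subset\mathbb R^3\times\mathcal Z$ there are numbers $C,a>0$, depending only on $k_P,\gamma,\kappa,B$ and $\mathcal X$, with the following property. If the pair formed by $b$ and the initial state of (3) lies in $\mathcal X$, then the solution exists for all $t\ge0$, all its components except the phase $\theta$ are bounded, and*
$$
\|R(t)-\bar R(t)\|+\|b-\bar b(t)\|\le Ce^{-at}\qquad\text{for all } t\ge0. \tag{4}
$$

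**Proof.** A *constant* is a number that depends only on $k_P,\gamma,\kappa,B$ and $\mathcal X$. The letter $C$ denotes constants that may change from line to line. For use in Corollary 2.8 we allow $0\le\sigma\le\sigma_0$. Here $\sigma_0\in(0,1]$ is a constant, no larger than any $r(0)$ in $\mathcal X$, which will be reduced finitely many times. Differential inequalities hold almost everywhere. Put
$$
E=R-\bar R,\qquad e=\beta-b,\qquad V=h+\frac{\|E\|^2}{h},\qquad U=\frac Vh\ge1 .
$$

*Step 1. Bounds that hold for every signal $A$.* Let $K$ be the last term of (3a). In terms of the unit vector $N$ of Lemma A.1,
$$
(K,\ \dot h-\epsilon r)=k_Pwh\,N(\Delta/h). \tag{5}
$$
Thus $\|K\|\le k_Ph$ and $|\dot h-\epsilon r|\le k_Ph$. By the same lemma, (3) is locally Lipschitz in the state, uniformly in $A$, so it has a unique Carathéodory solution.

Along this solution $M$ is nondecreasing, $r\ge\sigma$, and $0\le\alpha,\lambda\le\epsilon\le1$. Since $\|p\|\le\sqrt3$ and $\|p'\|<2.3$,
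$$
|\dot r|\le\epsilon r,\qquad \|\dot e\|\le8\epsilon r. \tag{6}
$$
We also have $\frac d{dt}\|\bar R\|\le k_Ph$, $\|\dot{\bar b}\|\le4r$, $-2g\le\dot g\le1$ and $\dot M\le1$. Hence the solution stays in $\mathcal Z$ for all $t\ge0$.

Because $\epsilon$ is nonincreasing, the ratio $y=h/(\epsilon r)$ satisfies $\dot y\ge1-(k_P+1)y$. It is therefore bounded below by a positive constant. Consequently there is a constant $L\ge1$ such that
$$
\epsilon r\le Lh,\qquad \|K\|\le Lh,\qquad |\dot h|\le Lh,\qquad \|\dot e\|\le Lh . \tag{7}
$$

*Step 2. Lyapunov inequalities.* Since $\Omega_{\rm m}-\beta=\Omega-e$,
$$
\dot E=E(\hat\Omega-\hat e)+R\hat e-K . \tag{8}
$$
The first term on the right is orthogonal to $E$. By (5),
$$
\dot V=-k_PwV\,\big\langle N(E/h),N(\Delta/h)\big\rangle+\frac2h\langle E,R\hat e\rangle+\Big(1-\frac{\|E\|^2}{h^2}\Big)\epsilon r .
$$
Outside $\mathcal T$ we have $\Delta=E$, and the first inner product equals $1$. On $\mathcal T$ it is at least $-1$. Hence
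$$
\dot V\le-k_P\chi V+3\sqrt U\,\|e\|+\epsilon r. \tag{9}
$$
The last component of $N(\Delta/h)$ equals $1-2/U$ outside $\mathcal T$ and is at least $-1$ on $\mathcal T$. Hence
$$
\frac{\dot h}{h}\ge k_P\Big(\chi-\frac2U\Big)+\frac{\epsilon r}{h}. \tag{10}
$$
Substituting (9) and (10) into $\dot U=\dot V/h-U\dot h/h$ gives
$$
\frac{d}{dt}\sqrt U\le-k_P\chi\sqrt U+k_P+\frac{2\|e\|}{h}. \tag{11}
$$
From here on, Assumptions 2.2 and 2.3 are used only through (2), (9), (10) and (11).

*Step 3. The corruption cannot hide a bias error.* We claim that
$$
m:=\min\{\|e\|,1\}\le Ch\qquad\text{for all } t\ge0. \tag{12}
$$
Let $\ell=4/\sqrt\gamma$, and let $G$ be the closed set of times at which $\|E\|\le\ell h$. Choose a constant $\delta>0$ so small that
$$
2L\delta\le\tfrac1{20},\qquad \ell\delta\le\tfrac1{20},\qquad 60\,\ell(L+B+1)\delta\le\tfrac\gamma8,\qquad L\delta\le\tfrac{k_P\gamma}8 .
$$
Let $J$ be a compact interval on which $h\le\delta m$. We first show that
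$$
|G\cap J|\le\tfrac\gamma8\,(|J|+1). \tag{13}
$$

Take $t_0\in G\cap J$, and mark values at $t_0$ with the subscript $0$. Put $s=\|e_0\|>0$ and $\tau=1/(20(L+B+s))$. On $[t_0,t_0+\tau]$, the bounds (7) give $h\le2h_0$, and then $\|K\|\le s/20$ and $\|\dot e\|\le s/20$. Therefore
$$
\|e\|\le1.01s,\qquad \|Re-R_0e_0\|\le s/20 .
$$
Moreover $\|E_0\|\le1/20$, and (8) gives $\frac d{dt}\|E\|\le1.5s$. Thus $\|E\|\le1/8$ on this interval.

By (8), the matrix $Z=ER^T$ satisfies
$$
\dot Z=(Re)^\wedge-E\hat eR^T-KR^T .
$$
It follows that
$$
\|\dot Z-(R_0e_0)^\wedge\|\le\Big(\frac{\sqrt2}{20}+\frac{1.01}8+\frac1{20}\Big)s\le\frac s4 .
$$
Since $\|(R_0e_0)^\wedge\|=\sqrt2\,s$, we obtain $\|Z(t)-Z_0\|\ge s(t-t_0)$. If $t\in G$, the left side is at most $3\ell h_0$. So the fraction of $[t_0,t_0+\tau]$ occupied by $G$ is at most
$$
\frac{3\ell h_0}{s\tau}=60\,\ell\,(L+B+s)\frac{h_0}{s}\le60\,\ell\,(L+B+1)\,\delta\le\frac\gamma8 .
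$$

Now cover $G\cap J$ by such intervals, starting each one at the first point of $G\cap J$ at or after the end of the previous one. Their lengths are at most $1$ and are bounded below on $J$. Finitely many therefore suffice, and their total length is at most $|J|+1$. This proves (13).

We have $2/U\le\gamma/8+2\cdot\mathbf 1_G$ everywhere, and $|\dot m|\le Lh\le L\delta m$ on $J$. Hence (10) gives
$$
\frac d{dt}\log\frac hm\ge k_P\Big(\chi-\frac\gamma4-2\cdot\mathbf 1_G\Big)\quad\text{on } J .
$$
By (2) and (13), $\log(h/m)$ falls by at most $k_P(\kappa+1)$ across $J$.

Given $t$ with $h(t)<\delta m(t)$, take the largest such interval $J$ ending at $t$. Either it starts at time $0$, where $h/m\ge h(0)$, or $h/m=\delta$ at its left end. Thus
$$
\frac{h(t)}{m(t)}\ge\min\{\delta,h(0)\}\,e^{-k_P(\kappa+1)},
$$
which proves (12).

*Step 4. Convergence while $M$ is bounded.* Let $\bar M>1$ be any constant, and put $a=\bar M^{-20}$. We claim that, after reducing $\sigma_0$,
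$$
r\le C(e^{-at}+\sigma),\qquad U\le C,\qquad V+\|b-\bar b\|\le Cr \tag{14}
$$
as long as $M\le\bar M$. Here $C$ and $\sigma_0$ depend on $\bar M$.

On this time interval $\alpha\ge a$, so $g\le C$. Since $g\ge1-\psi(g)$, equation (3d) gives $\lambda=\dot g+2\alpha g\ge\dot g+2\alpha-2\dot M$. Therefore
$$
\int_{t_0}^t(\lambda-\alpha)\ge a(t-t_0)-C . \tag{15}
$$
Together with $\dot r\le(\alpha-\lambda)r+\sigma$, this proves the first bound in (14).

Inequality (15) also bounds the length of any interval on which $\lambda$ vanishes. Whenever $\lambda>0$ we have $h/r\le2$, and at all times
$$
\frac d{dt}\frac hr\le(k_P+1)\frac hr+1 .
$$
Thus $h\le Cr$.

By (12), $m\le C(e^{-at}+\sigma)$. For small $\sigma_0$, this gives $\|e\|<1$ after a constant time, and before that time $\|e\|$ is bounded by (6). So $\|e\|\le C$ throughout, and (12) yields $\|e\|\le Ch$. Lemma A.2 applied to (11) now gives $U\le C$. Finally, $V=Uh\le Cr$ and $\|b-\bar b\|\le\|e\|+\sqrt3\,r\le Cr$. This proves (14).

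It remains to bound $M$ by a constant. We will choose constants $M_1\le M_2\le M_3$. We may suppose that $M$ reaches each of them, since otherwise the bound already holds.

*Step 5. The search region captures the bias.* By (3c), $r\le\max\{r(0),2M\}$. Choose $M_1$ larger than all values of $r(0)$ and $M(0)$ in $\mathcal X$, and such that $M_1^{-5}\le k_P\gamma/2$.

If $M\ge M_1$ and $\lambda>0$, then (12) gives $m\le2Cr/M^2\le4C/M$. After enlarging $M_1$, we conclude that
$$
M\ge M_1\ \text{ and }\ \lambda>0\quad\Longrightarrow\quad\|e\|\le r/2 . \tag{16}
$$
Let $q=(b-\bar b)/r$, so that $e=r(p-q)$. Then
$$
\dot q=-2\lambda p-\frac{\dot r}{r}\,q=-2\lambda\frac er-\Big(2\lambda+\frac{\dot r}r\Big)q . \tag{17}
$$
Since $\dot r/r\ge\alpha\psi(r/M)-\lambda$, it follows from (16) that, for $M\ge M_1$,
$$
\frac d{dt}\|q\|\le\lambda(1-\|q\|)-\alpha\,\psi(r/M)\,\|q\| . \tag{18}
$$
Thus $q$ cannot leave the unit ball, and $\|q\|$ is nonincreasing outside it.

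By Step 4, there is a constant $C_1$ that bounds both $\|q\|$ and $\|b-\bar b\|$ when $M$ first equals $M_1$. As long as $\|q\|>1$ afterwards, (16) gives
$$
\frac d{dt}\|b-\bar b\|\le2\lambda\big(\|e\|-\|b-\bar b\|\big)\le0,
$$
so $r<\|b-\bar b\|\le C_1$. If also $M\ge C_1$, then $\psi(r/M)=1$, and (18) gives $\frac d{dt}\|q\|\le-\alpha\le-\dot M$. Therefore
$$
\|q\|\le1\quad\text{whenever}\quad M\ge M_2:=M_1+2C_1 .
$$

*Step 6. The search succeeds regularly.* Step 4 bounds $U$ and $v:=V/r$ by a constant when $M$ first equals $M_2$. From then on $\|e\|\le3r\le6M$, so $\|e\|/h\le CM$ by (12). Since $M$ is nondecreasing, (11) and Lemma A.2 give $\sqrt U\le CM$. By (6) and (9),
$$
\dot v\le(\epsilon-k_P\chi)\,v+CM\|p-q\|+\epsilon . \tag{19}
$$
Lemma A.2 applies because $\epsilon\le k_P\gamma/2$, and it gives $v\le CM$.

Let $M_3\ge M_2$ be a sufficiently large constant. For a time $t$ with $n:=M(t)\ge M_3$, call $J=[t,t+n^{14}]$ a *round*. On $J$ we have
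$$
\int_J\alpha\le n^{-6},\qquad n\le M\le n+n^{-6},\qquad \tfrac12n^{-5}\le\epsilon\le n^{-5}.
$$
We claim that
$$
\int_J\lambda\ge\tfrac12n^{-4}. \tag{20}
$$

Suppose not. By (17), $\|\dot q\|\le5\lambda+\alpha$, so $q$ stays within $3n^{-4}$ of $q(t)$ on $J$. During the first half of $J$, the phase $\theta$ advances by at least $n^9/4$. By Lemma A.3 with $\eta=n^{-4}$, there is a time $t'$ in that half at which $\|p(\theta(t'))-q(t)\|\le n^{-4}$.

On $[t',t'+2n]\subset J$, the vector $p$ moves by at most $6n^{-4}$, so $\|p-q\|\le10n^{-4}$ there. Apply Lemma A.2 to (19), starting from $t'$. On $[t'+n,t'+2n]$ it gives
$$
\frac hr\le v\le Cn\,e^{-k_P\gamma n/2}+Cn^{-3}\le M^{-2}.
$$
The last inequality holds for large $M_3$, because $C$ does not depend on $M_3$. Thus $\lambda=\epsilon\ge\frac12n^{-5}$ on an interval of length $n$. This contradicts the supposition and proves (20).

*Step 7. The adaptation is bounded.* By (3d) and (20), for large $M_3$,
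$$
g(t+n^{14})\ge e^{-2n^{-6}}\big(g(t)+\tfrac12n^{-4}\big)\ge\min\{g(t),3\}+n^{-6},
$$
and $g\ge\frac23g(t)$ throughout the round.

Divide the time after $M$ reaches $M_3$ into consecutive rounds. If a round starts with $g\ge3$, then so does every later round. In that case $g\ge2$ from then on, and $M$ is constant. In a round that starts with $g<3$, the state $g$ gains at least $n^{-6}$, while $M$ gains at most $n^{-6}\le1$. The total gain of $M$ over such rounds is therefore at most $4$. Hence $M\le M_3+4$ for all $t$.

Step 4 now applies on $[0,\infty)$ with $\bar M=M_3+4$. It shows that all states except $\theta$ are bounded. Since $2\|E\|\le V$, it also gives
$$
\|R-\bar R\|+\|b-\bar b\|\le C(e^{-at}+\sigma). \tag{21}
$$
Setting $\sigma=0$ proves (4). ∎

**Remark 2.5.**

1. The numbers $\gamma$, $\kappa$, $B$ and $\|b\|$ appear only in the analysis. The constants in (4) are the same for all motions, weights and corruptions that satisfy the assumptions with given $\gamma,\kappa,B$.

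2. For uncorrupted data, the estimate of Chang and Lee (2018) is stronger than (4). Theirs is linear in the initial error, and its rate does not depend on the initial state. Our guaranteed rate $\bar M^{-20}$ is far too small to serve as a tuning rule, and we have not optimized the exponents.

3. Any rotation nearest to $\bar R$ lies within $2\|R-\bar R\|$ of $R$. An estimate in $\mathrm{SO}(3)$ is therefore available with the same rate.

The next theorem shows that the fraction one half cannot be reached, however much memory is allowed.

**Theorem 2.6.** *Let $w\equiv1$, let $T>0$, and let $\Omega_{\rm m}$ be any bounded measurable signal. No estimator, causal or not, converges to $(R,b)$ for all initial attitudes, all biases, and all corruptions that occupy half of every interval of length $T$. This remains true if $b$ is known.*

**Proof.** Take two distinct solutions $(R_1,b_1)$ and $(R_2,b_2)$ of (1) with the given gyro reading. Let $A$ alternate between $FR_1$ and $FR_2$ on consecutive intervals of length $T/2$. These data are admissible whichever solution is the true one.

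The two solutions stay a positive distance apart. This is clear if $b_1\ne b_2$, and if $b_1=b_2$ then $\|R_1-R_2\|$ is constant. One estimate cannot converge to both. ∎

When the bias is known, neither the search nor the uniformity in Assumption 2.3 is needed, and the gain sets the rate directly.

**Corollary 2.7.** *Suppose that Assumptions 2.1 and 2.2 hold and that $b$ is known. Run (3a) and (3b) alone, with $\beta=b$ and $r=0$. Then, for all $\bar R(0)\in\mathbb R^{3\times3}$ and $h(0)>0$,*
$$
\|R(t)-\bar R(t)\|\le\frac{h(0)^2+\|R(0)-\bar R(0)\|^2}{2h(0)}\,\exp\Big(-k_P\int_0^t\chi\Big).
$$
*In particular, $\bar R-R\to0$ whenever $\int_0^t\chi\to\infty$, even if the corruption comes in arbitrarily long bursts.*

**Proof.** By (5), the solution exists for all time with $h>0$. With $e=0$ and $r=0$, inequality (9) reads $\dot V\le-k_P\chi V$. Integrate it and use $2\|E\|\le V$. ∎

A positive $\sigma$ allows small noise on the correct vector measurements.

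**Corollary 2.8.** *In the setting of Theorem 2.4, weaken Assumption 2.2 to*
$$
\|F^{-1}A(t)-R(t)\|\le\nu\qquad\text{for } t\notin\mathcal T .
$$
*There are $C,a,\sigma_0>0$, depending only on $k_P,\gamma,\kappa,B$ and $\mathcal X$, such that (21) holds for all $t\ge0$ whenever $0<\sigma\le\sigma_0$ and $\nu\le\sigma/C$.*

**Proof.** Step 1 is unchanged. Since $N$ is 2-Lipschitz, (9)–(11) hold with $\chi-2\nu/h$ in place of $\chi$.

Let $\bar M$ and $\sigma_0$ be the constants obtained in the proof of Theorem 2.4 with $\gamma/2$ in place of $\gamma$. As long as $M\le\bar M+1$, the first bound in (7) gives $h\ge(\bar M+1)^{-5}\sigma/L$. Hence $2\nu/h\le\gamma/2$ if $C$ is large enough. On this time interval, (9)–(11) hold with $\chi-\gamma/2$, which satisfies (2) with $\gamma/2$.

Suppose that $M$ reached $\bar M+1$ at some time. Remove the noise after that time, which does not change the earlier solution. The modified inequalities would then hold for all time, and Steps 3–7 would give $M\le\bar M$, a contradiction. They therefore hold for all time along the actual solution, and (21) follows. ∎

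**Remark 2.9.** Some state beyond the estimate is necessary. Let $w\equiv1$, and consider an observer $\dot z=f(z,A,\Omega_{\rm m})$ with $f$ continuous and $z=(\bar R,\bar b)$. This class contains the observers of Mahony et al. (2008) and Chang and Lee (2018), with any continuous clipping or gating of the innovation.

Let the body rest at $R=I$ with $b=0$. Fix $\rho\in(0,1)$ and a rotation $Q\ne I$, and set $A=FQ$ on the intervals $[j,j+\rho]$, $j=0,1,\dots$. If $z\to z_0=(I,0)$, then integration over these intervals gives $f(z_0,FQ,0)=0$. But then $z_0$ is an equilibrium when the body rests at $Q$ and every measurement is correct. So no observer in this class has the convergence property of Theorem 2.4 for any positive fraction of corruption.

**Remark 2.10.** Suppose that known inertial vectors $s_i$ span $\mathbb R^3$ and are measured in the body frame as $c_i$, with $c_i=R^Ts_i$ when correct. Following Chang and Lee (2018), one may take $F=\sum_is_is_i^T$ and $A=\sum_is_ic_i^T$. Two noncollinear directions suffice once their cross product is included. The set $\mathcal T$ can then be taken to consist of the times at which at least one $c_i$ is wrong.

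## 3. CONCLUSION

For bounded motions, attitude and constant gyro bias can be recovered exactly when the vector measurements are false on uniformly less than half of the time, and one half cannot be tolerated. A single smooth observer of fixed dimension covers the whole range without prior bounds. The ambient matrix space, introduced by Chang and Lee to avoid the topological obstruction on $\mathrm{SO}(3)$, also serves as the boundary of a hyperbolic space in which a false measurement has no more influence than a correct one.

The results are theoretical, and no experiment is reported. Two questions remain open for an unknown bias. The first is whether the threshold can be attained at a practical convergence rate. The second is whether the uniform condition (2) can be weakened to a long-run average, as it can when the bias is known.

## Appendix A. MATHEMATICAL PRELIMINARIES

Vectors and matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and its norm. For $x\in\mathbb R^3$, the matrix $\hat x=x^\wedge$ is defined by $\hat xy=x\times y$. For $X\in\mathbb R^{3\times3}$ and $R\in\mathrm{SO}(3)$,
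$$
\|\hat x\|=\sqrt2\,\|x\|,\qquad \|X\hat x\|\le\|X\|\|x\|,\qquad \langle X,X\hat x\rangle=0,\qquad R\hat xR^T=(Rx)^\wedge .
$$
Multiplication by $R$ on either side preserves the norm. The Lebesgue measure of a set $J$ is written $|J|$, and its indicator function is written $\mathbf 1_J$.

**Lemma A.1.** *The map*
$$
N(X)=\frac{(2X,\ \|X\|^2-1)}{\|X\|^2+1}
$$
*takes $\mathbb R^{3\times3}$ into the unit sphere of $\mathbb R^{3\times3}\times\mathbb R$ and is 2-Lipschitz. The map $(X,h)\mapsto hN(X/h)$ is Lipschitz on $\mathbb R^{3\times3}\times(0,\infty)$.*

**Proof.** The map $N$ is inverse stereographic projection, and its derivative at $X$ has operator norm $2/(1+\|X\|^2)$. Both partial derivatives of $hN(X/h)$ therefore have norm at most $2$. ∎

**Lemma A.2.** *Let $\chi$ satisfy (2), and put $\mu=k_P\gamma/2$. Suppose that $y\ge0$ is absolutely continuous and satisfies $\dot y\le(\mu-k_P\chi)y+D$ on $[t_0,t]$ for a number $D\ge0$. Then*
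$$
y(t)\le e^{k_P\kappa}\Big(e^{-\mu(t-t_0)}y(t_0)+\frac D\mu\Big).
$$

**Proof.** By (2), $\int_s^t(\mu-k_P\chi)\le k_P\kappa-\mu(t-s)$ for $t_0\le s\le t$. Apply variation of constants. ∎

**Lemma A.3.** *There is an absolute constant $C$ such that, for all $\eta\in(0,1]$ and $q\in[-1,1]^3$, every interval of length $C\eta^{-2}$ contains a point $\theta$ with $\|p(\theta)-q\|\le\eta$.*

**Proof.** Let $\omega=(1,2^{1/3},2^{2/3})$, let $u=1+2^{1/3}+2^{2/3}$, and let
$$
P=\begin{bmatrix}1&1&1\\2&1&1\\2&2&1\end{bmatrix}.
$$
Then $\det P=1$ and $P\omega=u\omega$. The other two eigenvalues of $P$ are nonreal conjugates, so they have modulus $u^{-1/2}$.

For each integer $j\ge0$, the set $P^j[0,2\pi]^3$ contains a representative of every point of $\mathbb R^3/2\pi\mathbb Z^3$. Each point of this set has the form $\vartheta\omega+\zeta$ with
$$
|\vartheta|\le C'u^j,\qquad \|\zeta\|\le C'u^{-j/2},
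$$
where $C'\ge1$ is an absolute constant. Take the least $j$ with $C'u^{-j/2}\le\eta$. Then $|\vartheta|\le uC'^3\eta^{-2}$.

Let $\theta_0$ be the midpoint of the given interval, and choose $\phi\in\mathbb R^3$ with $\cos\phi_i=q_i$. Represent $\phi-\theta_0\omega$ in the form above. Then $\|p(\theta_0+\vartheta)-q\|\le\|\zeta\|\le\eta$, so $C=2uC'^3$ suffices. ∎
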